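Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Short Proof of Strong Convergence for an Inexact Proximal-Type Method in Uniformly Convex and Uniformly Smooth Banach Spaces

We give a short, self-contained proof of the strong convergence theorem of Ceng, Mastroeni, and Yao (2007). The setting is a solvable generalized variational inequality in a uniformly convex and uniformly smooth Banach space, with a maximal monotone operator whose domain lies in the feasible set. The proximal term may be perturbed by a monotone map that is uniformly continuous on bounded sets. We assume that the step sizes $r_n$, tolerances $\varepsilon_n$, and errors $e_n$ satisfy $\liminf r_n>0$, $r_n\varepsilon_n\to0$, and $\|e_n\|\to0$. The proof consists of substitutions in two inequalities and uses only one weak accumulation point. It needs no paramonotonicity, pseudomonotonicity, asymptotic feasibility, or boundedness assumption on the iterates, and it excludes the divergent alternative of the original theorem.

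## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and write $\langle u,x\rangle=u(x)$ for $u\in E^*$ and $x\in E$. For a maximal monotone operator $T:E\to2^{E^*}$ and a nonempty closed convex set $\Omega\subset E$, the generalized variational inequality GVI$(T,\Omega)$ asks for $q\in\Omega$ and $u\in Tq$ with

$$\langle u,z-q\rangle\ge0\quad\forall z\in\Omega. \tag{1.1}$$

We denote the set of such points $q$ by $S^*$. Convex minimization, where $T$ is a subdifferential, is the basic example.

Haugazeau [1] obtained strongly convergent iterations by projecting the starting point onto the intersection of two half-spaces at each step. In 2000, Solodov and Svaiter [2] gave a proximal method of this kind in Hilbert spaces. Kamimura and Takahashi [3] carried it over to Banach spaces, using the generalized projection $Q$ recalled in Section 2.

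In 2007, Ceng, Mastroeni, and Yao [4] combined that method with the outer approximations of Burachik, Lopes, and Svaiter [5]. Their scheme is Algorithm 3.1 below, and their main result reads as follows.

**Theorem 1.1** [4, Theorem 3.5]. *Assume that $D(T)\subset\Omega$, that $S^*\ne\varnothing$, and that $T$ is paramonotone and pseudomonotone with closed domain. Let $A:E\to E^*$ be monotone and uniformly continuous on bounded sets, with $R(J+A+rT)=E^*$ for all $r>0$. Run Algorithm 3.1 with $\Omega_0=\Omega$, $\{r_n\}$ bounded, $\liminf r_n>0$, $\varepsilon_n\to0$, and $\|e_n\|\to0$. Suppose that all weak accumulation points of $\{x_n\}$ lie in $\Omega$ and that $\{x_n-y_n\}$ is bounded. Then either $\|x_n\|$ and $\|y_n\|$ tend to $\infty$, or $\{x_n\}$ and $\{y_n\}$ converge strongly to $Q_{S^*}x_0$.*

We know of no other published proof of this theorem. The closest arguments for related methods follow the weak-to-strong principle of Bauschke and Combettes [6, 7]; see [8, Proposition 2.5], [9, Theorem 3.6], and [10, Theorem 3.1]. They proceed through the statement that every weak accumulation point is a solution. The recent proofs in [9, 10] then identify all these points, deduce weak convergence and convergence of norms, and apply the Kadec–Klee property.

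We prove that the second alternative of Theorem 1.1 always holds, under fewer hypotheses (Theorem 3.3). There are three simplifications.

(i) The inequality that bounds the iterates also gives strong convergence in one line, as soon as *one* weak accumulation point is known to be a solution. This replaces the whole passage from weak to strong convergence.

(ii) A single estimate compares $y_n$ with $x_{n+1}$ and shows both that $\{y_n\}$ is bounded and that $y_n-x_n\to0$. The auxiliary projection onto $H_n$ used in [4, Theorem 3.5] and [9, Proposition 3.1] is not needed.

(iii) The accumulation point is identified from the definition of maximality, without paramonotonicity, pseudomonotonicity, or enlargements of $T$.

The ingredients have earlier sources. Proposition 3.2 and Step 1 of our proof are the usual arguments of [1–3]. Step 2 refines two computations in [4]: the treatment of $A$ in Theorem 3.5 there, and the test point $x_{n+1}$ in Theorem 3.6 there, where $A=0$ and the errors obey a sign condition. Step 3 is Minty's device [11]; compare [9, Corollary 3.5]. The idea behind Step 4, that convergence to the optimal value forces convergence in norm, belongs to the theory of outer approximations; see Combettes [12]. Our contribution is the shorter route through these ingredients and the weaker hypotheses that it permits.

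We write $D(T)$, $R(T)$, and $G(T)$ for the domain, range, and graph of $T$. Monotonicity means that $\langle u-w,x-z\rangle\ge0$ for all $(x,u),(z,w)\in G(T)$. Maximality means that any pair $(x,u)$ satisfying this inequality for all $(z,w)\in G(T)$ belongs to $G(T)$.

## 2. Preliminaries

We begin with Minty's description of the solution set.

**Proposition 2.1.** *Let $T$ be maximal monotone with $D(T)\subset\Omega$. Then $S^*=T^{-1}0$, and a point $q\in E$ belongs to this set if and only if*

$$\langle w,q-z\rangle\le0\quad\forall (z,w)\in G(T). \tag{2.1}$$

*In particular, $S^*$ is closed and convex.*

*Proof.* If $q$ and $u$ solve (1.1), then $\langle w,q-z\rangle\le\langle u,q-z\rangle\le0$ for $(z,w)\in G(T)$, since $z\in\Omega$. Next, (2.1) implies $0\in Tq$ by maximality. Finally, if $0\in Tq$, then $q\in D(T)\subset\Omega$ and (1.1) holds with $u=0$. □

We use the following textbook facts about $E$ (see, e.g., [13]).

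- Uniform convexity means that unit vectors with $\|a_n+b_n\|\to2$ satisfy $\|a_n-b_n\|\to0$. It implies that $\|\cdot\|^2$ is strictly convex and that $E$ is reflexive, so bounded sequences have weakly convergent subsequences.
- Continuous convex functions are weakly lower semicontinuous.
- The mapping $J$ is defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. Since $E$ is uniformly smooth, $J$ is single valued and uniformly norm-to-norm continuous on bounded sets, and $2J$ is the derivative of $\|\cdot\|^2$.

Following Alber [14], put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{2.2}$$

Expanding the terms gives

$$\phi(z,x)=\phi(z,a)-\phi(x,a)+2\langle Ja-Jx,z-x\rangle, \tag{2.3}$$

and the choice $a=z$ yields

$$\phi(z,x)\le2\langle Jz-Jx,z-x\rangle. \tag{2.4}$$

The function $\phi(\cdot,a)$ is continuous, strictly convex, and coercive. It therefore has a unique minimizer $x=Q_Ca$ on each nonempty closed convex set $C$. For $z\in C$, its derivative at $x$ in the direction $z-x$ is nonnegative, that is,

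$$\langle Ja-JQ_Ca,\,z-Q_Ca\rangle\le0\quad\forall z\in C. \tag{2.5}$$

The next statement is a variant of a lemma of Kamimura and Takahashi [3]. We prove it from the definition of uniform convexity.

**Proposition 2.2.** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $E$, with $\{a_n\}$ bounded. If $\phi(a_n,b_n)\le\delta_n(1+\|a_n-b_n\|)$ and $\delta_n\to0$, then $\|a_n-b_n\|\to0$.*

*Proof.* By (2.2), $(\|b_n\|-\|a_n\|)^2\le\delta_n(1+\|a_n\|+\|b_n\|)$. Hence $\{b_n\}$ is bounded and $\phi(a_n,b_n)\to0$.

If the conclusion fails, pass to a subsequence with $\|a_n-b_n\|\ge\eta>0$ and $\|a_n\|\to c$. By (2.2), $\|b_n\|\to c$ and $\langle Jb_n,a_n\rangle\to c^2$. Thus $2c\ge\eta>0$ and

$$\|a_n+b_n\|\ge\frac{\langle Jb_n,a_n+b_n\rangle}{\|b_n\|}\longrightarrow2c.$$

Uniform convexity, applied to $a_n/\|a_n\|$ and $b_n/\|b_n\|$, now gives $\|a_n-b_n\|\to0$, a contradiction. □

## 3. The inexact method and its convergence

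Throughout this section, $E$ is uniformly convex and uniformly smooth, and we assume the following:

$(\mathrm C_1)$ $T$ is maximal monotone, $D(T)\subset\Omega$, and $S^*\neq\varnothing$;

$(\mathrm C_2)$ $A:E\to E^*$ is monotone and uniformly norm-to-norm continuous on bounded sets.

Put $B=J+A$, which is also uniformly continuous on bounded sets. Fix closed convex sets $\Omega_n\supset\Omega$, numbers $r_n>0$ and $\varepsilon_n\ge0$, and errors $e_n\in E^*$. The following is Algorithm (I) of [4], with its proximal inequality multiplied by $-r_n$.

**Algorithm 3.1.** Start from any $x_0\in E$. Given $x_n$, choose $(y_n,v_n)\in G(T)$ such that

$$\langle r_nv_n+By_n-Bx_n+e_n,\ y_n-z\rangle\le r_n\varepsilon_n\quad\forall z\in\Omega_n, \tag{3.1}$$

and set

$$\begin{gathered}
H_n=\{z\in\Omega_n:\langle v_n,z-y_n\rangle\le0\},\\
W_n=\{z\in\Omega_n:\langle Jx_0-Jx_n,z-x_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap W_n}x_0.
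\end{gathered}$$

We first check that the iteration can be carried out.

**Proposition 3.2.** *Assume $(\mathrm C_1)$. At every stage at which $(y_n,v_n)$ has been chosen, $S^*\subset H_n\cap W_n$, so $x_{n+1}$ exists. If $R(B+rT)=E^*$ for all $r>0$, then $(y_n,v_n)$ can be chosen at every stage.*

*Proof.* We have $S^*\subset\Omega_n$ for all $n$, so (2.1) gives $S^*\subset H_n$. Also $S^*\subset\Omega_0=W_0$. If $S^*\subset W_n$, then the closed convex set $H_n\cap W_n$ contains $S^*$. Hence $x_{n+1}$ exists, and (2.5) gives $S^*\subset W_{n+1}$. The first assertion follows by induction.

The range condition provides $(y_n,v_n)\in G(T)$ with $By_n+r_nv_n=Bx_n-e_n$, and this pair satisfies (3.1). □

The range condition plays no further role. We now prove the main result.

**Theorem 3.3.** *Let $E$ be uniformly convex and uniformly smooth, and assume $(\mathrm C_1)$ and $(\mathrm C_2)$. Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 3.1, where*

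$$\liminf_{n\to\infty}r_n>0,\qquad r_n\varepsilon_n\to0,\qquad\|e_n\|\to0. \tag{3.2}$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $Q_{S^*}x_0$.*

*Proof.* Put $f=\phi(\cdot,x_0)$. By (2.3) and the definition of $W_n$,

$$0\le\phi(z,x_n)\le f(z)-f(x_n)\quad\forall z\in W_n. \tag{3.3}$$

The proof consists of choosing $z$ in (3.1) and (3.3).

*Step 1.* Taking $z=x_{n+1}$ and then $z\in S^*$ in (3.3), we see that $f(x_n)$ is nondecreasing with a limit $L\le\inf_{S^*}f$, and that $\phi(x_{n+1},x_n)\to0$. Thus $\{x_n\}$ is bounded by (2.2), and $x_{n+1}-x_n\to0$ by Proposition 2.2. Consequently $Bx_{n+1}-Bx_n\to0$.

*Step 2.* Take $z=x_{n+1}$ in (3.1). Since $x_{n+1}\in H_n$, the term containing $v_n$ is nonnegative and may be dropped. Together with (2.4) and the monotonicity of $A$, this gives

$$\begin{aligned}
\tfrac12\phi(x_{n+1},y_n)&\le\langle By_n-Bx_{n+1},\,y_n-x_{n+1}\rangle\\
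&\le r_n\varepsilon_n+\|Bx_{n+1}-Bx_n+e_n\|\,\|y_n-x_{n+1}\|.
\end{aligned} \tag{3.4}$$

By Proposition 2.2, $y_n-x_{n+1}\to0$. Hence $y_n-x_n\to0$, the sequence $\{y_n\}$ is bounded, and $By_n-Bx_n\to0$.

*Step 3.* Choose a subsequence along which $x_n$, and hence $y_n$, converges weakly to some $q$. If $(z,w)\in G(T)$, then $z\in\Omega\subset\Omega_n$. The monotonicity of $T$, (3.1), and (3.2) give

$$\langle w,y_n-z\rangle\le\langle v_n,y_n-z\rangle\le\frac{r_n\varepsilon_n+\|By_n-Bx_n+e_n\|\,\|y_n-z\|}{r_n}\longrightarrow0. \tag{3.5}$$

Thus $\langle w,q-z\rangle\le0$, and $q\in S^*$ by Proposition 2.1.

*Step 4.* Weak lower semicontinuity gives $f(q)\le L\le\inf_{S^*}f$, so $q=Q_{S^*}x_0$. Since $q\in S^*\subset W_n$ for every $n$, we may take $z=q$ in (3.3):

$$\phi(q,x_n)\le L-f(x_n)\longrightarrow0. \tag{3.6}$$

By Proposition 2.2, $x_n\to q$ strongly, and then $y_n\to q$ by Step 2. □

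*Remark 3.4.* If $\{r_n\}$ is bounded and $\varepsilon_n\to0$, then $r_n\varepsilon_n\to0$. Theorem 3.3 therefore contains Theorem 1.1 in full and excludes its first alternative. With $A=0$ it also contains [4, Theorem 3.6], without the condition $\liminf\langle e_n,y_n\rangle\ge0$ imposed there. Note that (3.3) does not require $x_n\in\Omega_n$, which the algorithm does not guarantee.

Because only one accumulation point was used, the parameters need to be controlled only along a subsequence.

**Theorem 3.5.** *In Theorem 3.3, suppose that (3.2) holds only as $n\to\infty$ in some infinite set $N$ of indices. Then the whole sequence $\{x_n\}$ and the subsequence $\{y_n\}_{n\in N}$ converge strongly to $Q_{S^*}x_0$.*

*Proof.* Step 1 does not use (3.2). Steps 2 and 3, restricted to $n\in N$, show that $y_n-x_n\to0$ along $N$ and produce a weak accumulation point $q\in S^*$ of $\{x_n\}$. As in Step 4, $q=Q_{S^*}x_0$ and (3.6) holds along the whole sequence. □

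## 4. Application

We close with convex minimization. Let $g:E\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. By Rockafellar's theorem [15], its subdifferential

$$\partial g(x)=\{u\in E^*: g(z)\ge g(x)+\langle u,z-x\rangle\ \ \forall z\in E\}$$

is maximal monotone.

**Theorem 4.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $g$ be as above. Suppose that $D(\partial g)\subset\Omega$ and that the set $M$ of minimizers of $g$ is nonempty. If $\{x_n\}$ and $\{y_n\}$ are generated by Algorithm 3.1 with $T=\partial g$ and $A=0$, and (3.2) holds, then both sequences converge strongly to $Q_Mx_0$.*

*Proof.* Proposition 2.1 gives $S^*=(\partial g)^{-1}0=M$, so Theorem 3.3 applies. □

This includes [4, Theorem 4.1], whose iteration is a particular case of Algorithm 3.1.
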